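# Instance-Optimal Logically-Constrained Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning and search methods for Linear Temporal Logic (LTL) are often said to explore only the relevant portion of a Markov Decision Process (MDP). We make this claim precise and give an algorithm that achieves it. Suppose that some sound method, even one designed for the MDP at hand, bounds the maximal satisfaction probability by $\lambda$ after inspecting $k$ states. Then our parameter-free algorithm bounds it by $(1+\gamma)\lambda$ after inspecting $\lceil(1+1/\gamma)k\rceil$ states. This holds for every formula, every finite or countable MDP, and all $\lambda$ and $\gamma$ at once. The trade-off cannot be improved. The same algorithm synthesises a near-optimal policy after a number of inspections linear in the smallest set of states that policies can leave only at a provable loss. Without such a margin, an exponential overhead is unavoidable. Finally, we give a reinforcement learning version whose number of episodes is nearly linear in the size of that set and independent of the rest of the state space.

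## 1 Introduction

MDPs model sequential decisions with random outcomes, and LTL describes the infinite behaviours that a controller should produce. Dynamic programming computes the maximal probability of satisfying a formula, but it needs the whole state space, which may be huge or infinite.

Reinforcement Learning (RL) and heuristic search start instead from the initial state and discover the MDP as they go. Hasanbeig, Abate and Kroening [1] argued that the formula can steer this process, so that both the policy and its satisfaction probability are obtained from the relevant portion of the MDP alone. They supported the claim by experiments. This leaves two questions: what is the relevant portion, and can an algorithm find it without exploring much else?

**Contributions:** We compare an algorithm, on each MDP, with the smallest set of states whose transitions justify the answer.

1. For upper bounds on the satisfaction probability, one deterministic algorithm competes with every sound method on every MDP. After inspecting $T$ states, its bound is within a factor $1/(1-k/T)$ of the best bound obtainable from any $k<T$ states (Theorem 1). The error is relative, so the guarantee also applies to rare events. Applied to the negated formula, it covers the usual model-checking question of whether all policies satisfy a property with high probability.
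2. The same run yields a policy with a certified optimality gap. The overhead is governed by $1+1/\eta$, where $\eta$ is the margin by which leaving the relevant set is provably bad (Theorem 1).
3. The first trade-off is optimal. The second overhead is optimal up to an additive 1, and it becomes exponential without a margin (Theorem 2).
4. When only trajectories can be sampled, an optimistic learner obtains certified policies with the number of states replaced by the size of the relevant set, which it is not told (Theorem 3).

**Related Work:** For deterministic graphs, Dechter and Pearl [2] proved that A* with a consistent heuristic expands, up to ties, only nodes that every sound method must expand. The counterparts of A* for MDPs include envelope planning [3], real-time dynamic programming [4,5] and LAO* [6]. Brázdil et al. [7] extended this approach to verification in the presence of end components. These methods can succeed after partial exploration, but we know of no earlier bound on their work in terms of the smallest certificate.

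The closest notions of relevance are the cores of Křetínský and Meggendorfer [8] and the witnessing subsystems studied by Funke, Jantsch and Baier [9]. Both are NP-hard to minimise, and our algorithm gives bicriteria approximations for both. Sparse sampling [10] and optimistic planning [11] avoid a dependence on the number of states for discounted objectives. Their bounds refer to a look-ahead tree and can be exponential in the horizon.

Sample bounds for temporal objectives [12,13,14] depend on the size of the state space. State-free RL [15] replaces this, for finite-horizon rewards, by the number of states that some policy reaches with non-negligible probability. That number can be arbitrarily larger than a relevant set. Recent work on reachability proves convergence in the limit on finite MDPs [16,17]. Some side information is needed for sample bounds with general LTL [18]. Following [7,13], we assume a lower bound on the transition probabilities. We do not use the reward of [1], whose maximisers need not maximise the satisfaction probability [19].

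We borrow several ideas. Extending an envelope according to exit probabilities comes from [3], and following an optimistic policy from [4,6]. Competing with the cheapest proof comes from priced information [20]. Our credit scheme is a charging argument of the kind used there and in [21]. The learner uses the known-state and confidence-interval devices of [22,23]. The new ingredient is Lemma 1: an optimistic policy sends a definite share of its exit probability into every good certificate.

**Organization:** Section 2 fixes notation. Section 3 treats exploration when transitions can be inspected, and Section 4 treats learning from trajectories. Section 5 gives examples. The proofs are in the Appendices.

## 2 Background

**Definition 1 (MDP).** An MDP $\mathbf M$ has a finite or countable state set $\mathcal S$, an initial state $s_0$, and a labelling $L:\mathcal S\to\Sigma=2^{\mathcal{AP}}$, where $\mathcal{AP}$ is finite. Each state has a finite non-empty set of actions. Each state-action pair has a successor distribution $P(\cdot\mid s,a)$ with finite support.

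A policy $\pi$ may randomise and may depend on the history. For an LTL formula $\varphi$ we write
$$V=\sup_\pi \Pr{}^\pi(\varphi).$$

**Definition 2 (Product).** Fix a complete deterministic parity automaton for $\varphi$. A path $s_0s_1\dots$ determines product states $x_i=(s_i,q_i)$, where $q_i$ is the automaton state after reading $L(s_0)\dots L(s_i)$. An automaton state is *lost* if no word is accepted from it, *won* if every word is, and *open* otherwise. A policy is *stationary* if its action is a deterministic function of the current product state.

Lost states play the role of the non-accepting sinks in [1]. We always count states of the MDP, rather than states of the product.

We use one result on parity objectives. In a finite MDP, some deterministic memoryless policy is optimal among all policies, and it can be computed, with its value, in polynomial time [24].

## 3 Constrained Exploration

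**Definition 3 (Sound Checker).** A *checker* is given $\varphi$, $s_0$ and $L(s_0)$. It may *expand* any state, which reveals the actions of that state, their successor distributions, and the labels of the successors. It may randomise. It is *sound* if, on every MDP, the probability that it announces a false statement is zero.

A sound checker may be tuned to a particular MDP and know exactly which states to expand there.

**Definition 4 (Outcome).** Let $C\subseteq\mathcal S$ be finite. Cut a path at the first time $i$ at which $q_i$ is not open or $s_i\notin C$. The outcome of the path for $C$ is:

- an *exit at $s_i$*, if it is cut at $i$ and $q_i$ is open;
- a *win*, if it is cut at $i$ and $q_i$ is won, or if it is never cut and satisfies $\varphi$;
- a *loss* otherwise.

Let $W_C(\pi)$ and $E_C(\pi)$ be the probabilities of a win and of an exit, and put
$$\mathrm{Lo}(C)=\sup_\pi W_C(\pi),\qquad \mathrm{Up}(C)=\sup_\pi\big(W_C(\pi)+E_C(\pi)\big).$$

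Wins satisfy $\varphi$ and losses violate it. When $C$ grows, wins remain wins and losses remain losses. Hence
$$\mathrm{Lo}(C)\le V\le \mathrm{Up}(C),$$
and both bounds improve as $C$ grows. Both are parity values of finite MDPs that are known once $C$ has been expanded.

**Definition 5 (Certificate and Relevant Set).** A finite set $C$ is a *$\lambda$-certificate* if $\mathrm{Up}(C)\le\lambda$. The least size of a $\lambda$-certificate is $\kappa(\lambda)$. For $\varepsilon\ge0$ and $\eta>0$, the set $C$ is *$(\varepsilon,\eta)$-relevant* if every policy satisfies
$$W_C(\pi)+E_C(\pi)\le V-\eta\,\big(E_C(\pi)-\varepsilon\big).\tag{1}$$

In words, a policy that exits with probability $\varepsilon+z$ is at least $\eta z$ below optimal, even if all its exits are counted as successes.

An $\varepsilon$-core [8] is a set that every policy leaves with probability at most $\varepsilon$. It is $((1+1/\eta)\varepsilon,\eta)$-relevant for every $\eta$. A relevant set can be much smaller, because it need not contain the paths of bad policies.

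Both notions in Definition 5 describe work that every sound checker has to do.

**Proposition 1.** *Suppose that, with positive probability, a sound checker makes an announcement when its set of expanded states is $C$.*

1. *If it announces $V\le\lambda$, then $C$ is a $\lambda$-certificate.*
2. *If it announces that $V-\Pr^\pi(\varphi)\ge\eta(E_C(\pi)-\varepsilon)$ for all $\pi$, then $C$ is $((1+1/\eta)\varepsilon,\eta)$-relevant.*

The second announcement says that near-optimal policies rarely leave the explored region.

**Problem 1.** Bound $V$ and synthesise a policy using not many more expansions than the size of the smallest certificate or relevant set, without knowing that set.

The algorithm below shares its effort among the unexpanded states, in proportion to the probability that an optimistic policy exits there.

> **Algorithm 1: Balanced Optimistic Exploration**
>
> Start with $K=\emptyset$ and with credit $0$ on every state. Repeat:
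>
> 1. Compute a stationary policy $\pi$ that attains $\mathrm{Up}(K)$.
> 2. For $s\notin K$, let $e(s)$ be the probability that $\pi$ exits $K$ at $s$. Let $e=\sum_s e(s)$. If $e=0$, halt.
> 3. Add $\theta\,e(s)/e$ to the credit of each $s\notin K$. Here $\theta\ge0$ is the least number for which some state with $e(s)>0$ then has credit $1$.
> 4. Expand one such state and add it to $K$.

**Lemma 1.** *Let $K$ and $C$ be finite sets, $\pi$ a policy, and $\eta\ge0$. Let $e=E_K(\pi)$, and let $e_C$ be the probability that $\pi$ exits $K$ at a state of $C$. Then*
$$W_K(\pi)+(1+\eta)(e-e_C)\le W_C(\pi)+(1+\eta)E_C(\pi).$$

For $\eta=0$ and the optimistic policy, this gives $e_C\ge\mathrm{Up}(K)-\mathrm{Up}(C)$. So while the current bound is worse than that of $C$, part of the credit goes to $C$. But $C$ can absorb only $|C|$ units of credit.

**Theorem 1.** *Let $K_T$ be the expanded set after $T$ rounds of Algorithm 1, or the final set if it halts earlier. The following hold for every MDP, every formula and every finite set $C$.*

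*(a) If $T>|C|$, then*
$$\mathrm{Up}(K_T)\le\frac{\mathrm{Up}(C)}{1-|C|/T}.$$
*In particular, for every $\gamma>0$, the algorithm proves $V\le(1+\gamma)\lambda$ within $\lceil(1+1/\gamma)\kappa(\lambda)\rceil$ expansions.*

*(b) If $C$ is $(\varepsilon,\eta)$-relevant and $T>(1+1/\eta)|C|$, then*
$$\mathrm{Up}(K_T)-\mathrm{Lo}(K_T)\le\frac{\varepsilon}{1-(1+1/\eta)|C|/T}.$$
*A policy that attains $\mathrm{Lo}(K_T)$ is within this amount of optimal.*

For example, if $k$ states suffice to bound a failure probability by $10^{-9}$, then Algorithm 1 proves the bound $2\cdot10^{-9}$ with at most $2k$ states. If $\varepsilon=0$ in (b), it finds the exact value and an optimal policy.

**Corollary 1.** *For finite MDPs with rational probabilities and any $\gamma>0$, the following can be done in polynomial time, without knowing $k$.*

1. *If there is an $\varepsilon$-core of size $k$, find a $(1+\gamma)\varepsilon$-core of size at most $\lceil(1+1/\gamma)k\rceil$.*
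2. *If there is a set of $k$ states through which every policy reaches a given target with probability at least $1-\lambda$, find such a set for probability $1-(1+\gamma)\lambda$, of size at most $\lceil(1+1/\gamma)k\rceil$.*

The next theorem shows that these guarantees cannot be improved in any substantial way, even for the simplest safety property.

**Theorem 2.** *Let $\varphi=\square\neg u$. The following hold already for finite MDPs.*

*(a) Let $0<j<r$ and $T\ge1$ be integers. For every deterministic sound checker there is an MDP with a $(1-j/r)$-certificate of size at most $jT/r+j+1$ on which the checker announces no upper bound below $1$ within $T$ expansions.*

*(b) Let $r\ge2$ be an integer, $0<r'<r$, and $c$ a constant. No randomised sound checker always announces an upper bound below $1$ within $r'\kappa(1-1/r)+c$ expected expansions.*

*(c) Let $0<\eta<1$, $0<r'<\lceil1/\eta\rceil$, and $c$ a constant. No randomised sound checker determines $V$ within $r'|C|+c$ expected expansions whenever $C$ is $(0,\eta)$-relevant.*

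*(d) For every $d$ and every randomised sound checker, there is an MDP with a set $C$ of $d+1$ states such that $\mathrm{Lo}(C)=\mathrm{Up}(C)=1$, on which the checker needs at least $2^{d-1}$ expected expansions to announce $V>0$.*

Letting $T$ grow in (a) shows that the factor $1/(1-|C|/T)$ is optimal for deterministic checkers at every rational ratio $|C|/T$. In (b), Algorithm 1 needs at most $r\kappa(1-1/r)+1$ expansions, so randomisation does not help at integer overheads. Part (d) shows why synthesis needs a margin although verification does not.

**Remark 1.** Theorem 1(a) also holds with a heuristic. Let an exit at product state $x$ pay $h(x)\in[0,1]$ instead of $1$, and weight the exits in step 2 by $h$. We require consistency: for every finite set, the resulting upper bound started from $x$ is at most $h(x)$. On a graph in which an edge of cost $c$ fails with probability $1-\exp(-c)$ and is otherwise deterministic, the algorithm then becomes A*.

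## 4 Learning the Policy and Its Probability of Satisfaction

We now remove expansions. The agent observes the current state, its label and its actions, and it runs episodes of at most $H$ steps from $s_0$. Every state has at most $A$ actions. Every non-zero transition probability is at least a known $p>0$.

As in the probability computation of [1], the agent keeps transition counts. Before episode $t$, let $n(s,a)$ be the number of times that the pair $(s,a)$ has been tried, and let $\hat P(\cdot\mid s,a)$ be its empirical distribution. For a confidence parameter $\delta\le1/2$, put
$$\Lambda_t=\ln\frac{2tH}{p\delta},\qquad \beta_t=12\Lambda_t,\qquad N_t=\frac{16\beta_t}{p}.$$

**Definition 6 (Plausible Model).** A pair is *known* if $n(s,a)\ge N_t$. A *plausible model* gives each known pair a distribution $\tilde P$ on its observed successors such that, for each of these successors $s'$,
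$$\tilde P(s')\ge p,\qquad |\hat P(s')-\tilde P(s')|\le\sqrt{\beta_t\tilde P(s')/n(s,a)}.\tag{2}$$
Outcomes in a plausible model are as in Definition 4, except that a path exits when it chooses an unknown pair while its automaton state is open.

The plausible models form a compact family with a common finite graph, so the extrema below are attained.

> **Algorithm 2: Local Optimistic Learning**
>
> For $t=1,2,\dots$:
>
> 1. Let $u_t$ be the largest probability of a win or an exit, over plausible models and stationary policies. Let $\pi_t$ be a maximising policy, extended to unseen states by a fixed rule.
> 2. Let $l_t$ be the smallest probability of a win under $\pi_t$, over plausible models.
> 3. Run $\pi_t$ from $s_0$. Stop after $H$ steps, when the automaton state is not open, or just after trying an unknown pair. Update the counts.
>
> If there is no plausible model, take $u_t=1$, $l_t=0$ and any stationary $\pi_t$.

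Episodes have to be long enough for behaviour inside the relevant set to become visible. We use a local version of the recurrence time of [14].

**Definition 7 (Settling Time).** Fix a finite set $C$ and a stationary policy $\pi$. A *bottom component* is a closed, strongly connected set of the Markov chain induced by $\pi$, all of whose states $(s,q)$ have $s\in C$ and $q$ open. The *settling time* $\sigma$ is the first $i$ such that the path is cut for $C$ at $i$, or $x_0,\dots,x_{i-1}$ include all states of a bottom component. Put
$$\zeta_C(H)=\max_{\pi\text{ stationary}}\Pr{}^\pi(\sigma>H).$$

This quantity depends only on the automaton and the transitions out of $C$. It decreases exponentially in $H$, since it concerns finitely many finite Markov chains.

**Theorem 3.** *Fix a non-empty finite set $C$, and put*
$$\xi_T=\zeta_C(H)+56\,\Lambda_T\sqrt{\frac{|C|A}{pT}}.$$
*With probability at least $1-\delta$, all of the following hold.*

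*(a) For every $t$, we have $l_t\le\Pr^{\pi_t}(\varphi)\le V\le u_t$.*

*(b) For every $T$, we have $\frac1T\sum_{t\le T}u_t\le\mathrm{Up}(C)+\xi_T$.*

*(c) If $C$ is $(\varepsilon,\eta)$-relevant, then for every $T$,*
$$\frac1T\sum_{t\le T}(u_t-l_t)\le\varepsilon+(2+1/\eta)\,\xi_T.$$

The algorithm is not given $C$, $\varepsilon$ or $\eta$. Its bounds in (a) are valid for every choice of $H$.

Suppose that $\varepsilon>0$, $\eta\le1$ and $\zeta_C(H)\le\varepsilon\eta$. By (c), a policy with a certified gap of at most $7\varepsilon$ appears within
$$\tilde O\!\left(\frac{|C|\,A}{p\,\varepsilon^2\eta^2}\right)$$
episodes. The hidden logarithms involve neither $|\mathcal S|$ nor the size of the automaton, which matters only through the required $H$.

**Remark 2.** For fixed $\eta$ and fixed $p\le1/4$, this rate is optimal up to logarithms, even for a learner that is told $C$. For small $\varepsilon$ and $\delta$, finding an $\varepsilon$-optimal arm among $m$ Bernoulli arms with means near $1/2$ takes $\Omega(m/\varepsilon^2)$ pulls [25]. The arms can be made the last actions of a decision tree with $O(m/A)$ states, in which each episode yields at most one pull. The whole state space is $(0,\eta)$-relevant.

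## 5 Examples

### 5.1 Comparison with Other Expansion Rules

Let $\varphi=\square\neg u$ and $n\ge d$. The initial state has a single action, which leads to:

- a safe corridor of length $n$, with probability $1/2$;
- a corridor of length $d$ that ends in an unsafe state, with probability $1/3$;
- a safe binary tree of fair coin flips of depth $n$, with probability $1/6$.

The initial state and the second corridor prove $V\le2/3$. By Theorem 1, Algorithm 1 proves $V\le3/4$ within $9(d+1)$ expansions, whatever $n$ is.

Three familiar rules do much worse. Always expanding the most likely exit takes at least $n$ expansions to get below $1$. Expanding all exits in every round takes $\Omega(2^d)$. Expanding all states on a complete sampled trajectory spends at least $n$ expansions on the first trial with probability $2/3$.

### 5.2 Comparison with Cores

Again let $\varphi=\square\neg u$. One initial action leads to a safe absorbing state. The other leads with equal probability to an unsafe state or to an infinite safe corridor.

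There is no finite $\varepsilon$-core for $\varepsilon<1/2$, and infinitely many states are reachable with probability $1/2$. Bounds based on cores or on reachable states therefore say nothing. The initial state and the safe absorbing state form a $(0,1)$-relevant set, so Theorems 1 and 3 apply with $|C|=2$.

## 6 Conclusion

The portion of an MDP that is needed to bound an LTL probability can be found on the fly, with the best possible trade-off between size and accuracy. Policies can be found in the same way when leaving that portion carries a provable loss, and in general not otherwise. Additive versions of both guarantees hold for learning from trajectories.

The comparison in Section 3 is with methods that never err and that access the MDP by expansion. Statistical estimators and symbolic reasoning about a program can be cheaper. Algorithm 2 stores transition counts, and it remains open whether a strictly model-free learner can match it. We also do not know the optimal dependence of Theorem 3 on $p$ and $\eta$.

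## Appendix 1

**Proof of Proposition 1.** Build an MDP $\mathbf M'$ from $\mathbf M$ as follows. Add one new state for each letter of $\Sigma$, labelled by that letter. At every state outside $C$, including the new ones, replace the actions by one action per letter, which moves to the new state for that letter. Keep all old labels.

Expanding a state of $C$ gives the same answer in both MDPs. The checker therefore makes the same announcement on $\mathbf M'$ with positive probability, so the announcement is true of $\mathbf M'$.

At an exit from $C$ the automaton state is open, so some continuation is accepted. In $\mathbf M'$ the agent can produce that continuation. Thus any policy $\pi$ can be continued in $\mathbf M'$ so as to satisfy $\varphi$ with probability $W_C(\pi)+E_C(\pi)$, with the same exit probability. It follows that the value of $\mathbf M'$ is $\mathrm{Up}(C)$. This proves the first statement.

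For the second, the announcement in $\mathbf M'$ gives, for all $\pi$,
$$W_C(\pi)+E_C(\pi)\le\mathrm{Up}(C)-\eta\,(E_C(\pi)-\varepsilon).$$
A policy that attains $\mathrm{Up}(C)$ must therefore have $E_C(\pi)\le\varepsilon$. Hence $\mathrm{Up}(C)\le\mathrm{Lo}(C)+\varepsilon\le V+\varepsilon$. Substituting this in the display gives (1) with $(1+1/\eta)\varepsilon$ in place of $\varepsilon$. ∎

## Appendix 2

**Proof of Lemma 1.** We compare the two sides path by path.

A win for $K$ contributes $1$ on the left. It satisfies $\varphi$, so it is a win or an exit for $C$, and contributes at least $1$ on the right.

An exit from $K$ at a state $s_i\notin C$ contributes $1+\eta$ on the left. The automaton states $q_0,\dots,q_i$ are all open, so the path exits $C$ at time $i$ or earlier. It contributes $1+\eta$ on the right.

Every other path contributes $0$ on the left. ∎

**Proof of Theorem 1.** If the algorithm halts, its last policy has no exits. Then $\mathrm{Lo}(K)=\mathrm{Up}(K)=V$, and both claims hold.

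Otherwise it completes $T$ rounds. Let $\theta_i$ be the step in round $i$, and let $\rho_i=e_C/e$ be the share of that round's credit that goes to $C$. Every expanded state has credit $1$, and no credit exceeds $1$. Therefore
$$\sum_{i\le T}\theta_i\ge T,\qquad \sum_{i\le T}\theta_i\rho_i\le|C|.$$
So some round has $\rho_i\le|C|/T$. Let $K\subseteq K_T$ be the expanded set at the start of that round, and $\pi$ the policy chosen in it. Then
$$W_K(\pi)+e=\mathrm{Up}(K),\qquad e_C\le\frac{|C|}{T}\,e.\tag{3}$$

(a) Lemma 1 with $\eta=0$ gives $\mathrm{Up}(K)-e_C\le\mathrm{Up}(C)$. By (3) and $e\le\mathrm{Up}(K)$,
$$\Big(1-\frac{|C|}{T}\Big)\mathrm{Up}(K)\le\mathrm{Up}(C).$$
The claim follows because $\mathrm{Up}(K_T)\le\mathrm{Up}(K)$. If $T\ge(1+1/\gamma)|C|$, then $1/(1-|C|/T)\le1+\gamma$.

(b) By (1), the right side of Lemma 1 is at most $V+\eta\varepsilon$. By (3), its left side equals $\mathrm{Up}(K)+\eta e-(1+\eta)e_C$. Since $\mathrm{Up}(K)\ge V$,
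$$\eta e-(1+\eta)\frac{|C|}{T}\,e\le\eta\varepsilon.$$
This bounds $e$ by the claimed quantity. Finally,
$$\mathrm{Up}(K_T)-\mathrm{Lo}(K_T)\le\mathrm{Up}(K)-W_K(\pi)=e.\qquad ∎$$

**Proof of Corollary 1.** For cores, use $\varphi=\lozenge t$, where the proposition $t$ labels no state. Then $\mathrm{Up}(C)$ is the maximal probability of leaving $C$. For the second statement, let $t$ label the target and use $\varphi=\square\neg t$. Then $1-\mathrm{Up}(C)$ is the minimal probability of reaching the target through $C$. In both cases, run Algorithm 1 until the required bound holds, and apply Theorem 1(a).

Each round solves a finite MDP and a linear system for the exit probabilities. The steps $\theta_i$ solve the triangular linear system which says that each expanded state has credit $1$. Hence all numbers have polynomial bit length. ∎

**Proof of Remark 1.** Consistency implies that the upper bound decreases as the set grows. It remains to check Lemma 1 for $\eta=0$: the expected payoff for $K$, omitting exits at states of $C$, is at most the expected payoff for $C$.

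If a path exits $C$ at $x$ no later than it is cut for $K$, its conditional expected payoff for $K$ is at most $h(x)$ by consistency. If it is cut for $K$ strictly before it is cut for $C$, then it exits $K$ at a state of $C$ and is omitted. In all other cases the two payoffs agree. The proof of Theorem 1(a) now applies with the weighted $e$ and $e_C$. If the algorithm halts, this inequality gives $\mathrm{Up}(K)\le\mathrm{Up}(C)$ directly. ∎

## Appendix 3

**Proof of Theorem 2.** Let $\mathbf M_0$ have one initial action, which enters one of $r$ disjoint safe corridors uniformly at random. Each corridor has $N$ states and ends in a self-loop. There is also an unreachable unsafe state. The value of $\mathbf M_0$ is $1$.

To *block* a corridor state is to redirect its transition to the unsafe state. Until a checker expands a blocked state, it receives the same answers as on $\mathbf M_0$. By soundness, it cannot announce an upper bound below $1$ before then.

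(a) Take $N=T+1$, and consider the first $T$ expansions on $\mathbf M_0$. The $j$ least explored corridors contain at most $jT/r$ expanded states in total. In each of them, block the first unexpanded state. The first $T$ answers do not change. The initial state, together with these $j$ corridors up to their blocked states, is a $(1-j/r)$-certificate of size at most $jT/r+j+1$.

(b) Block one of the $rN$ corridor states, chosen uniformly. If its depth is $a$, then $\kappa(1-1/r)\le a+1$, and the mean of $a+1$ is $(N+3)/2$.

Fix the coins of the checker. Until it finds the blocked state, it expands states in the same order as on $\mathbf M_0$. It therefore needs at least $(rN+1)/2$ expansions on average. The claimed guarantee would give
$$\frac{rN+1}{2}\le r'\,\frac{N+3}{2}+c,$$
which is false for large $N$.

(c) Take $r=\lceil1/\eta\rceil$ and $v=(1+\eta)(1-1/r)$. Since $r<1+1/\eta$, we have $v<1$. Add a second initial action, which leads to a safe absorbing state with probability $v$ and to the unsafe state otherwise.

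With no blocked state the value is $1$, and with one blocked state it is $v$. So the checker has to find the blocked state.

Let $C$ consist of the initial state, the new absorbing state, and the blocked corridor up to its blocked state at depth $a$. Both initial actions give $W_C+(1+\eta)E_C=v$. Hence $C$ is $(0,\eta)$-relevant, and it has $a+2$ states. Averaging as in (b) finishes the proof.

(d) Take a complete binary tree of depth $d$, in which two deterministic actions select the children. One uniformly chosen leaf has a safe self-loop, and all other leaves lead to the unsafe state. The path to the chosen leaf has $d+1$ states and gives $\mathrm{Lo}=\mathrm{Up}=1$.

Until it expands that leaf, the checker cannot exclude the MDP in which every leaf fails, whose value is $0$. Finding the leaf takes at least $(2^d+1)/2$ expansions on average. ∎

## Appendix 4

**Proof of Theorem 3.**

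*Step 1: the true model is plausible.* Number the state-action pairs in the order in which they are first tried. Conditionally on the history before its first trial, the successive outcomes of a pair can be taken from an independent sequence with its true distribution.

Fix $t$, one such pair, a sample size $n\ge N_t$, and a true successor $s'$. Then $\sqrt{\beta_t/(nP(s'))}\le1/4$, and the multiplicative Chernoff bound gives
$$\Pr\Big(|\hat P(s')-P(s')|>\sqrt{\beta_tP(s')/n}\Big)\le2\exp(-\beta_t/3)=2\Big(\frac{p\delta}{2tH}\Big)^4.$$

Before episode $t$, at most $t$ pairs have been tried, each at most $tH$ times. Each pair has at most $1/p$ successors. A union bound gives failure probability at most $\delta/(8t^2)$ for episode $t$, and less than $\delta/2$ over all episodes.

Outside this event, every successor of a known pair has been observed, and $P$ is plausible in every episode. In the true model, wins satisfy $\varphi$ and losses violate it, and a stationary policy maximises the probability of a win or an exit. This proves (a).

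*Step 2: one transition.* Fix an episode $t$ in which $P$ is plausible. Give each pair the weight
$$w(s,a)=\min\{1,\;N_t/n(s,a)\},$$
so that unknown pairs have weight $1$.

Consider a known pair with count $n$, and a plausible $\tilde P$. By (2), both $\hat P/P$ and $\hat P/\tilde P$ lie in $[3/4,5/4]$ on the common support. Hence $P\le\frac53\tilde P$, and
$$|P(s')-\tilde P(s')|\le\big(1+\sqrt{5/3}\big)\sqrt{\beta_t\tilde P(s')/n}.$$
Relative entropy is at most the $\chi^2$-divergence, and there are at most $1/p$ successors. Therefore
$$\mathrm{KL}\big(P(\cdot\mid s,a)\,\big\|\,\tilde P(\cdot\mid s,a)\big)\le\frac{5.25\,\beta_t}{pn}\le\frac{w(s,a)}{3}.\tag{4}$$

*Step 3: one episode.* Consider an infinite path under $\pi_t$ that extends the episode. Let $\sigma$ be its settling time for $C$, and let $w_i$ be the weight of the pair chosen at time $i$. Define
$$Y_t=\min\Big\{1,\sum_{i<\min(\sigma,H)}w_i\Big\},\qquad y_t=\mathbb E\,[\,Y_t\mid\text{earlier episodes}\,].$$
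The episode determines $Y_t$. Indeed, it can end before time $\min(\sigma,H)$ only by trying an unknown pair, and then $Y_t=1$.

Let $\nu$ be the first $i$ such that $i=\sigma$, or $i=H$, or $w_0+\dots+w_i\ge1$. If $\nu<\sigma$, then $\sigma>H$ or $Y_t=1$. Hence
$$\Pr(\nu<\sigma)\le\zeta_C(H)+y_t.\tag{5}$$

All steps before $\nu$ use known pairs, and their total weight is at most $Y_t$. So the prefix $x_0,\dots,x_\nu$ has a well-defined law in every plausible model. By (4) and the chain rule, the relative entropy of its true law with respect to any of these laws is at most $y_t/3$. By Pinsker's inequality, the total variation distance is at most $\sqrt{y_t/6}$.

The prefix up to $\sigma$ almost surely determines the outcome for $C$. Either the path has been cut, or it lies in a bottom component, all of whose states it then visits infinitely often.

Suppose that $\nu=\sigma$ and that this outcome is a win or a loss. Then the prefix almost surely has the same outcome in every plausible model. This is immediate if the automaton state is won or lost. In the case of a bottom component, every pair of the component has been used before $\nu$ and is therefore known. The component then has the same graph in every plausible model.

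Put $d_t=\zeta_C(H)+2\sqrt{y_t}$, which is at least $\zeta_C(H)+y_t+\sqrt{y_t/6}$. By (5) and the bound on total variation, in every plausible model the policy $\pi_t$

- wins with probability at least $W_C(\pi_t)-d_t$, and
- loses with probability at least $1-W_C(\pi_t)-E_C(\pi_t)-d_t$.

Consequently,
$$l_t\ge W_C(\pi_t)-d_t,\qquad u_t\le W_C(\pi_t)+E_C(\pi_t)+d_t.\tag{6}$$

*Step 4: summing over episodes.* The definitions of $Y_t$ and $y_t$ make sense in every episode, whether or not $P$ is plausible. Let $v_t(s,a)$ be the number of uses of $(s,a)$ in episode $t$, and $n_t(s,a)$ its count before that episode. All steps before $\sigma$ start in $C$, so
$$Y_t\le\sum_{s\in C}\sum_a\min\Big\{1,\frac{N_T\,v_t(s,a)}{n_t(s,a)}\Big\}\qquad(t\le T).$$
Here a term is $0$ if $v_t=0$, and it is $1$ if $v_t>0=n_t$.

Fix a pair. At most $N_T+1\le2N_T$ episodes use it while $n_t<N_T$. In every other episode its term is at most $2N_T\ln(1+v_t/n_t)$. Since $n_{t+1}=n_t+v_t$, these terms sum to at most $2N_T\ln(TH)$. As $1+\ln(TH)\le\Lambda_T$, we obtain
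$$\sum_{t\le T}Y_t\le2|C|A\,N_T\Lambda_T=\frac{384\,|C|A\,\Lambda_T^2}{p}.$$

Because $0\le Y_t\le1$, the conditional expectation of $\exp(-Y_t)$ is at most $\exp(-y_t/2)$. Thus $\exp\sum_{t\le T}(y_t/2-Y_t)$ is a non-negative supermartingale. By Ville's maximal inequality, with probability at least $1-\delta/2$, for all $T$,
$$\sum_{t\le T}y_t\le2\sum_{t\le T}Y_t+2\ln\frac2\delta\le\frac{770\,|C|A\,\Lambda_T^2}{p}.$$
The Cauchy–Schwarz inequality now gives
$$\frac1T\sum_{t\le T}d_t\le\xi_T.\tag{7}$$

*Step 5: conclusion.* With probability at least $1-\delta$, statements (a), (6) and (7) hold together. By (6), $u_t\le\mathrm{Up}(C)+d_t$. Averaging and using (7) proves (b).

If $C$ is $(\varepsilon,\eta)$-relevant, then (a), (6) and (1) give
$$V\le u_t\le V-\eta\,(E_C(\pi_t)-\varepsilon)+d_t.$$
Hence $E_C(\pi_t)\le\varepsilon+d_t/\eta$. Using (6) again,
$$u_t-l_t\le E_C(\pi_t)+2d_t\le\varepsilon+(2+1/\eta)\,d_t.$$
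Averaging and using (7) proves (c). ∎
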